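# The Kiefer–Wolfowitz mirror algorithm: necessary and sufficient conditions for convergence, with an application to multivariate risk indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cénac, Maume-Deschamps and Prieur gave sufficient conditions on the three tuning sequences of a Kiefer–Wolfowitz mirror algorithm for its averaged output to converge. Their almost sure result requires a moment of order larger than 2. For every moment order $p>1$, we give conditions that are necessary and sufficient, both for convergence in $L^1$ and for almost sure convergence. The algorithm is unchanged, and the gains and difference widths may be arbitrarily irregular. The conditions do not depend on the dimension, the constraint set or the auxiliary function. We apply the result to reserve allocation with heavy-tailed losses.

*Key words and phrases.* Kiefer–Wolfowitz algorithm, mirror descent, averaging, heavy tails, optimal allocation.

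## 1. Introduction

An insurer holding a capital $u$ has to divide it among $d$ lines of business. Let $Y_j^k$ be the cumulative gain of line $k$ after $j$ periods, let $\mathcal Y=(Y_j^k)$, and let $g_k$ be a convex penalty. Cénac, Maume-Deschamps and Prieur [3] proposed to choose the allocation in the simplex $\mathcal U_u=\{x\in\mathbb R_+^d:\sum_kx^k=u\}$ by minimizing $I(x)=\mathbb E\,\mathcal I(x,\mathcal Y)$, where

$$\mathcal I(x,\mathcal Y)=\sum_{j=1}^T\sum_{k=1}^d g_k(Y_j^k+x^k)\,\mathbf 1_{\{Y_j^k+x^k<0\}}\,\mathbf 1_{\{\sum_l(Y_j^l+x^l)>0\}}.\tag{1.1}$$

They use a mirror algorithm driven by finite differences, with gains $\gamma_n$, widths $c_n$ and nondecreasing regularization weights $\beta_n$. Its output $S_N$ is a weighted average of the iterates.

Put $\Gamma_N=\sum_{n\le N}\gamma_n$ and $a_n=\gamma_n/c_n$. Their main result [3, Theorem 4.1] concerns a general convex $C^2$ function $I$ with a unique minimizer on a compact convex set. It assumes that $\beta_N$ and $\sum_{n\le N}\gamma_nc_n$ are $o(\Gamma_N)$, and that

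$$\sum_{n\le N}\frac{a_n^2}{\beta_{n-1}}=o(\Gamma_N),\qquad\sum_{n\ge1}a_n^2<\infty.\tag{1.2}$$

Then $S_N$ converges in $L^1$ if the observations have bounded second moments, and almost surely if they have bounded moments of some order $p>2$.

Later work gives further sufficient conditions. Almost sure convergence of mirror algorithms is studied in [18], and in [4] with biased gradients. For gradient noise of infinite variance, guarantees for the unmodified algorithms are proved in [2, 5, 8, 9].

The exact conditions that we know of concern other questions. For the non-averaged iterates, [7] characterizes the steps giving convergence in expectation of online mirror descent. Also for the iterates, [11] finds the sharp exponent $1/p$ for polynomial steps in stochastic approximation, and [16] gives pathwise conditions on the noise. For averaged iterates, [17] gives pathwise conditions in the linear case.

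We determine all the sequences for which the conclusion of [3, Theorem 4.1] holds, for each moment order $p\in(1,\infty)$.

- Convergence in $L^1$ is governed by a maximal function that compares the noise accumulated over a block of steps with the length of that block.
- Almost sure convergence requires in addition a condition of the type found in Prokhorov's strong law [12].

Neither condition in (1.2) is necessary, and the noise amplitudes $a_n$ may even be unbounded with $\beta_n=1$. Under the hypotheses of [3], the moment of order $p>2$ is superfluous. For $p=1$, no choice of sequences works. Throughout, necessity refers to convergence for every problem of the given moment order.

Section 2 proves a deterministic property of the sequences, and Section 3 recalls the algorithm. Section 4 contains the main theorem and its proof. Section 5 treats the indicator (1.1) and some examples.

## 2. Regrouping property

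Fix $p>1$ and put $q=\min(p,2)$. Let $(\gamma_n)_{n\ge1}$, $(a_n)_{n\ge1}$ and $(\beta_n)_{n\ge0}$ be positive sequences, with $(\beta_n)$ nondecreasing and $\sup_n\gamma_n/a_n<\infty$. We write

$$\operatorname{av}_N(x_n)=\frac1{\Gamma_N}\sum_{n=1}^N\gamma_nx_n .$$

A *block* is a set $B=(l,m]=\{l+1,\dots,m\}$ with $0\le l<m$. With $\Gamma_0=0$, we put

$$\gamma(B)=\Gamma_m-\Gamma_l,\qquad A(B)=\Big(\sum_{n\in B}a_n^q\Big)^{1/q},\qquad A_N=A((0,N]).$$

The maximal function and its average are

$$\theta_n=\sup_{B=(l,m]\ni n}\frac{A(B)}{\beta_l+\gamma(B)},\qquad\Theta_N=\operatorname{av}_N\big(\min(1,\theta_n)\big).$$

We shall analyse the algorithm with fictitious weights $b_n$ in place of $\beta_{n-1}$. For $b=(b_1,\dots,b_N)\in(0,\infty)^N$ and $b_0=0$, the cost of doing so is

$$\mathcal K_N(b)=\sum_{n=1}^N\Big[(b_n-b_{n-1})_++\gamma_n\mathbf 1_{\{b_n\ne\beta_{n-1}\}}+\frac{a_n^q}{b_n^{q-1}}\Big].$$

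**Proposition 2.1.** *If $\beta_N/\Gamma_N\to0$ and $\Theta_N\to0$, then $\inf_b\mathcal K_N(b)=o(\Gamma_N)$.*

*Proof.* For $n\le N$ we have $\theta_n\ge A_N/(\beta_0+\Gamma_N)$. Hence $A_N=o(\Gamma_N)$.

Fix $\varepsilon\in(0,1]$ such that $2\varepsilon\gamma_n\le a_n$ for all $n$. Partition $(0,N]$ into blocks from left to right. Given the left end $l<N$, let $m$ be the first index in $(l,N]$ such that

$$\gamma((l,m])\ge\beta_l+A((l,m])/\varepsilon.\tag{2.1}$$

If there is no such index, take $m=N$.

Each block except possibly the last satisfies $A(B)\le\varepsilon\gamma(B)$. Thus $\sum_BA(B)\le\varepsilon\Gamma_N+A_N$. Moreover, each block satisfies

$$\gamma(B)\le2\big(\beta_l+A(B)/\varepsilon\big).\tag{2.2}$$

This is clear if (2.1) fails. If (2.1) holds, then $\gamma_m\le A(B)/(2\varepsilon)\le\gamma(B)/2$. So $m\ge l+2$ and $\gamma(B)\le2\gamma((l,m-1])$, and (2.2) follows from the minimality of $m$.

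On a block with $A(B)\le\beta_l$, set $b_n=\beta_{n-1}$. On any other block, set $b_n=\beta_{n-1}+A(B)$. In both cases $b_n\ge A(B)$, so

$$\sum_{n\in B}a_n^q/b_n^{q-1}\le A(B).$$

The sum of the upward jumps of $b$ is at most $\beta_N+\sum_BA(B)$. On a block of the second kind, (2.2) gives $\beta_l+\gamma(B)\le5A(B)/\varepsilon$, so $\theta_n\ge\varepsilon/5$ throughout the block. Therefore

$$\mathcal K_N(b)\le\beta_N+2A_N+2\varepsilon\Gamma_N+\frac5\varepsilon\,\Theta_N\Gamma_N .$$

Divide by $\Gamma_N$, let $N\to\infty$, and then let $\varepsilon\to0$. □

## 3. Estimation by the mirror algorithm

### 3.1. The auxiliary function

We use the Euclidean norm, and the choice of norm only affects constants. Let $C\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$. We number the coordinates so that $x^1$ is not constant on $C$, and write $e_1,\dots,e_d$ for the canonical basis.

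Let $V:C\to\mathbb R$ be continuous and $\alpha$-strongly convex. After adding a constant, $0\le V\le\bar V$. For $\beta>0$ put

$$W_\beta(\xi)=\max_{x\in C}\{\langle\xi,x\rangle-\beta V(x)\}.$$

The maximizer is $\nabla W_\beta(\xi)=\nabla W_1(\xi/\beta)$, and $\nabla W_\beta$ is $(\alpha\beta)^{-1}$-Lipschitz [10]. As $\nabla W_\beta$ takes its values in $C$, integration along a segment gives

$$W_\beta(\xi+h)\le W_\beta(\xi)+\langle h,\nabla W_\beta(\xi)\rangle+\min\Big(\Delta|h|,\frac{|h|^2}{\alpha\beta}\Big).\tag{3.1}$$

We call the pair $(C,V)$ *injective* if $t\mapsto\nabla W_1(\xi+te_1)$ is injective for every $\xi$. The pair used in [3], the simplex $\mathcal U_u$ with the entropy ($d\ge2$), is injective. Indeed, the first coordinate of $\nabla W_1(\xi)$ is then $ue^{u\xi^1}/\sum_ke^{u\xi^k}$.

Given random vectors $\Psi_n$, the algorithm is as follows.

**Algorithm.**

- Initialization: $\xi_0=0$ and $\chi_0\in C$.
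- Update: $\xi_n=\xi_{n-1}-\gamma_n\Psi_n$ and $\chi_n=\nabla W_{\beta_n}(\xi_n)$.
- Output: $S_N=\operatorname{av}_N(\chi_{n-1})$.

The maximizing property of $\chi_n$ implies

$$\langle\xi_n,y-\chi_n\rangle\le\bar V\beta_n\qquad(y\in C,\ n\ge1).\tag{3.2}$$

### 3.2. Finite differences

For a function $f$, let $D_cf(x)$ be the vector with coordinates $(f(x+ce_k)-f(x-ce_k))/(2c)$. The algorithm of [3] is obtained with

$$\Psi_n=D_{c_n}\mathcal I(\cdot,\mathcal Y_n)(\chi_{n-1}).\tag{3.3}$$

We assume $0<c_n\le\bar c$. This is implicit in [3], whose proof uses $c_n\to0$. All evaluations then take place in $C^+=\{x:\operatorname{dist}(x,C)\le\bar c\}$. Unless stated otherwise, $a_n=\gamma_n/c_n$.

## 4. Convergence of the algorithm

**Assumption 1.** The function $I:\mathbb R^d\to\mathbb R$ is convex, and it is differentiable at each point of $C$. Its set of minimizers on $C$ is denoted by $X^\star$.

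**Assumption 2.** The function $\mathcal I$ is jointly measurable, and $\chi_0,\mathcal Y_1,\mathcal Y_2,\dots$ are independent. Moreover, $\mathbb E\,\mathcal I(x,\mathcal Y_n)=I(x)$ on $C^+$, and

$$\sup_{n}\ \sup_{x\in C^+}\mathbb E|\mathcal I(x,\mathcal Y_n)|^p<\infty.$$

Data satisfying both assumptions form a *problem of order $p$*. For $k\ge1$ put

$$v_k=4^{-k}\sum_{n:\,2^{k-1}<\Gamma_n\le2^k}a_n^2 .$$

With the convention $e^{-\varepsilon/0}=0$, consider the following conditions:

- **(i)** $\beta_N/\Gamma_N\to0$;
- **(ii)** $\operatorname{av}_N(c_n)\to0$;
- **(iii)** $\Theta_N\to0$;
- **(iv)** $\sum_n(a_n/\Gamma_n)^p<\infty$, and $\sum_ke^{-\varepsilon/v_k}<\infty$ for every $\varepsilon>0$.

**Theorem 4.1.** *Fix $p\in(1,\infty)$, a pair $(C,V)$, and sequences $(\beta_n),(\gamma_n),(c_n)$ as above.*

1. *$\operatorname{dist}(S_N,X^\star)\to0$ in $L^1$ for every problem of order $p$ if and only if (i), (ii) and (iii) hold.*
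2. *$\operatorname{dist}(S_N,X^\star)\to0$ almost surely for every problem of order $p$ if and only if (i), (ii), (iii) and (iv) hold.*

*In both statements, (iii) may be replaced by*

- **(iii′)** $\inf_b\mathcal K_N(b)=o(\Gamma_N)$.

*The conditions remain necessary if only strongly convex $C^\infty$ functions $I$ are considered. If $(C,V)$ is injective, they remain necessary when the $\mathcal Y_n$ are also required to be identically distributed.*

The last sentence shows that the conditions are exact for the i.i.d. model and the entropic algorithm of [3].

**Remark 1.** Take $b_n=\beta_{n-1}$. Then (iii′) follows from (i) and

$$\sum_{n\le N}a_n^q/\beta_{n-1}^{q-1}=o(\Gamma_N).\tag{4.1}$$

Also, (iv) follows from $\sum_n(a_n/\Gamma_n)^q<\infty$, because then $\sum_kv_k<\infty$. So the hypotheses of [3] on the sequences give almost sure convergence with second moments only.

If $(\beta_n)$ is bounded, (4.1) implies

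$$\sum_{n:\,2^{k-1}<\Gamma_n\le2^k}(a_n/\Gamma_n)^q=O(2^{-k(q-1)}).$$

In that case (i), (ii) and (4.1) already give almost sure convergence.

**Remark 2.** The restriction $p>1$ cannot be removed. Steps 1 and 2 of the proof of necessity also apply to $p=q=1$, and they force $A_N=o(\Gamma_N)$. This is impossible, because $A_N\ge\Gamma_N/\bar c$ when $q=1$.

### 4.1. Sufficiency

Let $\mathcal F_n=\sigma(\chi_0,\mathcal Y_1,\dots,\mathcal Y_n)$. The letter $K$ denotes constants that may change from line to line.

With a view to Section 5, the next two lemmas allow any sequence $(a_n)$ as in Section 2. They also allow any adapted $\Psi_n$ such that, with $G_n=\mathbb E(\Psi_n|\mathcal F_{n-1})$,

$$|G_n|\le K,\qquad\mathbb E(|\gamma_n\Psi_n|^p\,|\,\mathcal F_{n-1})\le Ka_n^p.\tag{4.2}$$

The first lemma is the telescoping argument of [3, 10, 14], run with the fictitious weights. The use of the diameter to handle $p<2$ follows [2, 8].

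**Lemma 4.2.** *Assume (4.2). For $x\in C$ and deterministic $b\in(0,\infty)^N$, there are martingale differences $\mu_1,\dots,\mu_N$ with $\mathbb E(|\mu_n|^p|\mathcal F_{n-1})\le Ka_n^p$ such that*

$$\sum_{n=1}^N\gamma_n\langle G_n,\chi_{n-1}-x\rangle\le K\big(\gamma_1+\mathcal K_N(b)\big)+\sum_{n=1}^N\mu_n .$$

*The constant $K$ does not depend on $N$ or $b$.*

*Proof.* Put $\Phi_s(\xi)=W_s(\xi)-\langle\xi,x\rangle$. Then

$$\Phi_s(0)\le0,\qquad\Phi_s\ge-s\bar V,\qquad\Phi_{s'}\le\Phi_s+\bar V(s-s')_+ .$$

Let $h_n=\gamma_n\Psi_n$ and $y_n=\nabla W_{b_n}(\xi_{n-1})$, and define

$$r_n=\min\Big(\Delta|h_n|,\frac{|h_n|^2}{\alpha b_n}\Big),\qquad X_n=r_n-\langle h_n,y_n-x\rangle .$$

By (3.1), $\Phi_{b_n}(\xi_n)\le\Phi_{b_n}(\xi_{n-1})+X_n$. Summing over $n$ gives

$$-\sum_{n\le N}X_n\le\bar V\Big(b_N+\sum_{n=1}^{N-1}(b_n-b_{n+1})_+\Big)=\bar V\sum_{n\le N}(b_n-b_{n-1})_+ .$$

Set $\mu_n=X_n-\mathbb E(X_n|\mathcal F_{n-1})$. Since $|X_n|\le2\Delta|h_n|$, the moment bound on $\mu_n$ holds. Since $y_n$ is $\mathcal F_{n-1}$-measurable,

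$$\sum_{n\le N}\gamma_n\langle G_n,y_n-x\rangle=\sum_{n\le N}\big(\mathbb E(r_n|\mathcal F_{n-1})-X_n+\mu_n\big).$$

The inequality $\min(s,t)\le s^{2-q}t^{q-1}$ gives $\mathbb E(r_n|\mathcal F_{n-1})\le Ka_n^q/b_n^{q-1}$.

Finally, $y_n=\chi_{n-1}$ whenever $n\ge2$ and $b_n=\beta_{n-1}$. At each other index, replacing $y_n$ by $\chi_{n-1}$ costs at most $K\gamma_n$. □

We recall two martingale inequalities.

**Theorem** (von Bahr–Esseen [15], Fuk [6]). *Let $\mu_n$ be real martingale differences with $\mathbb E(|\mu_n|^p|\mathcal F_{n-1})\le m_n^p$, where the $m_n$ are constants. If $1<p\le2$, then $\mathbb E|\sum_{n\le N}\mu_n|^p\le2\sum_{n\le N}m_n^p$. If $p>2$, there is a constant $K_p$ such that, for all $t>0$,*

$$\mathbb P\Big(\sum_{n\le N}\mu_n\ge t\Big)\le\frac{K_p}{t^p}\sum_{n\le N}m_n^p+\exp\Big(-\frac{t^2}{K_p\sum_{n\le N}m_n^2}\Big).$$

**Lemma 4.3.** *Let $I$ be continuous and convex on $C$, and let $x^\star\in X^\star$. Assume (4.2) and*

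$$\langle G_n,\chi_{n-1}-x^\star\rangle\ge I(\chi_{n-1})-I(x^\star)-\omega(c_n),\tag{4.3}$$

*where $\omega$ is a bounded deterministic function with $\omega(0+)=0$. Under (i), (ii) and (iii′), $\operatorname{dist}(S_N,X^\star)\to0$ in $L^1$. If (iv) also holds, the convergence is almost sure.*

*Proof.* The sequence $R_N=\sum_{n\le N}\gamma_n(I(\chi_{n-1})-I(x^\star))$ is nonnegative and nondecreasing. By convexity, $I(S_N)-I(x^\star)\le R_N/\Gamma_N$. By compactness of $C$, it is enough to show that $R_N/\Gamma_N\to0$ in the required sense.

Condition (i) gives $\Gamma_N\to\infty$, and (ii) gives $\operatorname{av}_N(\omega(c_n))\to0$. For each $N$, apply Lemma 4.2 with a vector $b$ supplied by (iii′). We get

$$R_N\le o(\Gamma_N)+M^{(N)},$$

where the first term is deterministic and $M^{(N)}$ is the corresponding sum of martingale differences. Taking expectations proves the convergence in $L^1$.

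Now assume (iv). For large $k$, let $N_k$ be the last index with $\Gamma_{N_k}\le2^k$. Put $w_k=4^{-k}\sum_{\Gamma_n\le2^k}a_n^2$. For every $p>1$, the inequalities above give

$$\mathbb P\big(M^{(N_k)}\ge\varepsilon2^k\big)\le K\varepsilon^{-p}\,2^{-kp}\sum_{\Gamma_n\le2^k}a_n^p+e^{-\varepsilon^2/(Kw_k)} .$$

The sum over $k$ of the first terms is at most $K\varepsilon^{-p}\sum_n(a_n/\Gamma_n)^p$, which is finite.

For the second terms, set $v_0=w_0$. Then

$$w_k=\sum_{j=0}^k4^{j-k}v_j\le2\max_{j\le k}2^{j-k}v_j .$$

So for each $\delta>0$,

$$\sum_ke^{-2\delta/w_k}\le\sum_{j\ge0}\sum_{s\ge0}e^{-2^s\delta/v_j}\le\sum_{j\ge0}\frac{e^{-\delta/v_j}}{1-e^{-\delta/v_j}}<\infty .$$

By the Borel–Cantelli lemma, $R_{N_k}=o(2^k)$ almost surely. If $2^{k-1}<\Gamma_N\le2^k$, then $R_N/\Gamma_N\le2R_{N_k}/2^k$. The result follows. □

*Proof of Theorem 4.1, sufficiency.* For the vectors (3.3), we have $G_n=D_{c_n}I(\chi_{n-1})$. A finite convex function is Lipschitz on $C^+$, so (4.2) follows from Assumption 2.

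Both $\partial_kI(x)$ and the $k$th coordinate of $D_cI(x)$ lie between the backward and forward difference quotients of width $c$. The gap between these quotients is continuous in $x$. At each $x\in C$ it decreases to $0$ as $c\downarrow0$. By Dini's theorem, the convergence is uniform on $C$.

Thus (4.3) holds with $\omega(c)=\Delta\sup_C|D_cI-\nabla I|$. Proposition 2.1 and Lemma 4.3 complete the proof. □

### 4.2. Necessity

We first construct problems with a prescribed noise. In the i.i.d. case, the point at which $\mathcal I$ is evaluated serves as a clock.

**Lemma 4.4.** *Let $I$ satisfy Assumption 1. Let $Z_n$ be independent symmetric variables, each taking finitely many values, with $\sup_n\mathbb E|Z_n|^p<\infty$. There is a problem of order $p$, with objective $I$ and deterministic $\chi_0$, for which*

$$\xi_n=-\sum_{i\le n}\gamma_iD_{c_i}I(\chi_{i-1})-U_ne_1,\qquad U_n=\sum_{i\le n}a_i\zeta_i.\tag{4.4}$$

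*Here $(\zeta_n)$ has the law of $(Z_n+\tau_n\sigma_n)$, where the $\tau_n\in(0,1]$ are constants and the $\sigma_n$ are independent uniform signs, independent of $(Z_n)$. If $(C,V)$ is injective, the $\mathcal Y_n$ can be taken i.i.d.*

*Proof.* Put $Z_n'=Z_n+\tau_n\sigma_n$ and $s_n(x)=(-1)^{\lfloor x^1/(2c_n)\rfloor}$. Then

$$D_{c_n}s_n(x)=c_n^{-1}s_n(x+c_ne_1)\,e_1 .$$

Take $\tau_n=1$, $\mathcal Y_n=(n,Z_n')$ and $\mathcal I(x,(n,z))=I(x)+zs_n(x)$. Then (4.4) holds with $\zeta_n=s_n(\chi_{n-1}+c_ne_1)Z_n'$. By symmetry, $\zeta_n$ is independent of the past and has the law of $Z_n'$.

Now suppose that $(C,V)$ is injective. Let $E_n$ be the set of points $\chi_{n-1}\pm c_ne_k$, $1\le k\le d$, that the recursion (4.4) can produce. This set is finite and depends on $(\tau_i)$ only through $\tau_1,\dots,\tau_{n-1}$. The points of $E_{n+1}$ have the form

$$\nabla W_{\beta_n}(\xi\pm a_n\tau_ne_1)\pm c_{n+1}e_k,$$

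where $\xi$ ranges over a finite set that does not depend on $\tau_n$. By injectivity, $E_{n+1}$ meets $E_1\cup\dots\cup E_n$ for only finitely many values of $\tau_n$. We can therefore choose the $\tau_n$ successively so that the sets $E_n$ are pairwise disjoint.

Let the $\mathcal Y_n$ be independent copies of the whole sequence $(Z_j')_{j\ge1}$, and define

$$\mathcal I(x,(z_j))=I(x)+\sum_j\mathbf 1_{E_j}(x)\,z_j\,s_j(x).$$

At each $x$ the sum has at most one nonzero term, so Assumption 2 holds. By induction, all evaluations at step $n$ take place in $E_n$, and (4.4) follows as before. □

We call these problems *test problems*. We shall use the following elementary fact: if $S$ is symmetric and independent of $X$, then

$$\mathbb P(|X+S|\ge t)\ge\tfrac12\,\mathbb P(|S|\ge t).\tag{4.5}$$

**Lemma 4.5.** *Given pairwise disjoint blocks $B_j$, the $Z_n$ can be chosen so that, for each $j$ and each $X$ independent of $(\zeta_i)_{i\in B_j}$,*

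$$\mathbb P\Big(\Big|X+\sum_{i\in B_j}a_i\zeta_i\Big|\ge\frac{A(B_j)}2\Big)\ge\frac1{11}.$$

*Proof.* Take $Z_i=0$ outside the blocks. Fix a block $B$, and write $A=A(B)$ and $S=\sum_{i\in B}a_iZ_i$. By (4.5), it suffices to obtain $\mathbb P(|S|\ge A/2)\ge3/16$.

If $p\ge2$, take uniform signs. Then $\mathbb ES^2=A^2$ and $\mathbb ES^4\le3A^4$, and the Paley–Zygmund inequality gives the bound.

If $p<2$, let $|Z_i|=A/a_i$ with probability $(a_i/A)^p$, and let $Z_i=0$ otherwise. Then $\mathbb E|Z_i|^p=1$, and these probabilities sum to $1$ over $B$. Lévy's inequality gives

$$\mathbb P(|S|\ge A)\ge\tfrac12\,\mathbb P\big(\max_{i\in B}|a_iZ_i|\ge A\big)\ge\tfrac12(1-e^{-1})>\tfrac3{16}.\qquad\square$$

*Proof of Theorem 4.1, necessity.* Assume convergence in $L^1$ for all noiseless problems and all test problems with a strongly convex $C^\infty$ objective. Since $C$ is bounded, this also covers the case of almost sure convergence. Put $\lambda=\max_Cx^1-\min_Cx^1>0$.

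**Step 1: condition (i).** Let $\chi_0=x_0=\nabla W_1(0)$. Choose $x^\star\in C$ with extremal first coordinate and such that $|\langle e_1,x_0-x^\star\rangle|\ge\lambda/2$. Take the noiseless problem $\mathcal I=I=\frac\kappa2|x-x^\star|^2$.

Then $|\xi_n|\le\kappa\Delta\Gamma_n$, and hence

$$|\chi_n-x_0|\le\frac{\kappa\Delta\Gamma_n}{\alpha\beta_n}.$$

The numbers $\langle e_1,\chi_n-x^\star\rangle$ all have the same sign. If $(\Gamma_n)$ is bounded and $\kappa$ is small, they all have modulus at least $\lambda/4$, which prevents convergence. So $\Gamma_n\to\infty$.

Suppose that $\beta_N\ge\delta\Gamma_N$ infinitely often, for some $\delta>0$. For such an $N$, let $N'$ be the first index with $\Gamma_{N'}\ge2\Gamma_N$. The iterates $\chi_n$ with $N\le n<N'$ carry at least half of the weight in $S_{N'}$, and for these indices $\Gamma_n/\beta_n\le2/\delta$. For small $\kappa$ we get $|S_{N'}-x^\star|\ge\lambda/8$, a contradiction.

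**Step 2: $A_N=o(\Gamma_N)$.** Otherwise, since $\Gamma_N\to\infty$, there are $\delta>0$ and blocks $B_j=(N_{j-1},N_j]$ with $A(B_j)\ge2\delta\Gamma_{N_j}$. Use the noise of Lemma 4.5 and the objective $I=\frac\kappa2|x-x^\star|^2$, where $x^\star$ minimizes $x^1$ on $C$.

Let $N=N_j$, define $N'$ as in Step 1, and let $N\le n<N'$. Since $U_n$ is symmetric, the event $\{-U_n\ge\delta\Gamma_N\}$ has probability at least $1/22$. Apply (3.2) with a point $y$ maximizing $x^1$ on $C$. On this event,

$$\delta\Gamma_N\,(y^1-\chi_n^1)\le\bar V\beta_n+2\kappa\Delta^2\Gamma_N .$$

By (i), for small $\kappa$ and large $j$ this implies $\langle e_1,\chi_n-x^\star\rangle\ge\lambda/2$. These scalar products are always nonnegative. Hence $\mathbb E|S_{N'}-x^\star|\ge\lambda/88$, a contradiction.

There are two consequences. First, $\gamma_N\le\bar cA_N$ gives $\Gamma_{N+1}/\Gamma_N\to1$. Second, by the inequalities of Doob and von Bahr–Esseen with exponent $q$, every test problem satisfies

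$$\max_{n\le N}|U_n|/\Gamma_N\to0\quad\text{in probability}.\tag{4.6}$$

**Step 3: condition (ii).** Let $\Pi$ be the orthogonal projection onto the linear space parallel to $C$. Put $\nu=\Pi e_1/|\Pi e_1|$, so that $\nu^1=|\Pi e_1|\in(0,1]$.

Choose $x^\star$ in the relative interior of $C$ at which $V$ is differentiable along the affine hull of $C$. Such points are dense [13, Theorem 25.5]. Let $\rho>0$ be the radius of a relative closed ball around $x^\star$ contained in $C$. Writing $y=x-x^\star$, take

$$I(x)=\tfrac12|y|^2+\kappa\langle\nu,y\rangle|y|^2\varphi(x),\tag{4.7}$$

where $\varphi$ is smooth, compactly supported and equal to $1$ on $C^+$. For small $\kappa\ge0$, this function is strongly convex with minimizer $x^\star$. For $x\in C$ and $c\le\bar c$,

$$D_cI(x)=y+\kappa\big(2\langle\nu,y\rangle y+(|y|^2+c^2)\nu\big).\tag{4.8}$$

Consider any test problem with this objective. Fix $h\in(0,1)$, and now let $N'$ be the first index with $\Gamma_{N'}\ge(1+h)\Gamma_N$. Then $\Gamma_{N'}/\Gamma_N\to1+h$. The window average

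$$\bar\chi_N=\frac{\Gamma_{N'}S_{N'}-\Gamma_NS_N}{\Gamma_{N'}-\Gamma_N}$$

therefore tends to $x^\star$ in the same sense as $S_N$.

Apply (3.2) at the point $x^\star+\rho\,\Pi\xi_N/|\Pi\xi_N|$, for $N\le n<N'$. Replace $\xi_n$ by $\xi_N$ at the cost $\Delta|\xi_n-\xi_N|$, and average with the weights $\gamma_{n+1}$. This gives

$$\big(\rho-|\bar\chi_N-x^\star|\big)\,|\Pi\xi_N|\le\bar V\beta_{N'}+Kh\Gamma_N+\Delta\max_{N\le n<N'}|U_n-U_N|,\tag{4.9}$$

where $K$ does not depend on $h$. The inequality is trivial if $\Pi\xi_N=0$. Since $h$ is arbitrary, (i) and (4.6) show that $\Pi\xi_N/\Gamma_N\to0$ in probability.

Fix a small $\kappa>0$. Take the scalar product of (4.4) with $\nu$ and use (4.8):

$$\kappa\operatorname{av}_N\big(|\chi_{n-1}-x^\star|^2+c_n^2\big)\le\frac{|\Pi\xi_N|+|U_N|}{\Gamma_N}+|S_N-x^\star| .$$

The right side tends to $0$ in probability, and the left side is bounded. By the Cauchy–Schwarz inequality we obtain (ii). We also obtain, for every test noise,

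$$\operatorname{av}_N\big(\mathbb E|\chi_{n-1}-x^\star|\big)\to0.\tag{4.10}$$

**Step 4: condition (iii).** Suppose that $\Theta_N\ge3\varepsilon$ infinitely often, for some $\varepsilon\in(0,1)$. For these $N$, the indices $n\le N$ with $\theta_n>\varepsilon$ have total weight at least $2\varepsilon\Gamma_N$. Each such $n$ lies in a block $B=(l,m]$ with

$$A(B)>\varepsilon\big(\beta_l+\gamma(B)\big).\tag{4.11}$$

*Selection of blocks.* Associate with $B$ the real interval $J(B)=[\Gamma_l,\Gamma_m+\gamma(B))$, of length $2\gamma(B)$. For large $n$, Step 2 gives $\gamma(B)\le A_m/\varepsilon\le\Gamma_m/2$. It follows that

$$[\Gamma_{n-1},\Gamma_n)\subset J(B)\subset[\Gamma_n/2,\,3\Gamma_n).$$

So, given $t_0$, we can find an arbitrarily large $N$ and finitely many such intervals in $[t_0,3\Gamma_N)$ whose union has length at least $\varepsilon\Gamma_N$. By Vitali's covering lemma, a disjoint subfamily has total length at least $\varepsilon\Gamma_N/3$.

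Repeat the construction with $t_0=3\Gamma_N$, and so on. We obtain blocks $B_j$ satisfying (4.11), with pairwise disjoint intervals $J(B_j)$, such that

$$\limsup_{t\to\infty}\ \frac1t\sum_{j:\,J(B_j)\subset[0,t)}\gamma(B_j)\ge\frac{\varepsilon}{18}.\tag{4.12}$$

The blocks are themselves disjoint. Take the noise given for them by Lemma 4.5, and the objective (4.7) with $\kappa>0$.

*Effect of one block.* Let $y^\star$ be the gradient of $V$ at $x^\star$ along the affine hull of $C$. Define

$$z_n=\frac{\langle\nu,\xi_n-\beta_ny^\star\rangle}{\nu^1},\qquad\Lambda_n=\frac1{\nu^1}\Big(\sum_{i\le n}\gamma_i|D_{c_i}I(\chi_{i-1})|+(1+|y^\star|)\beta_n\Big).$$

By (4.4), for $l\le n$,

$$|z_n-z_l+U_n-U_l|\le\Lambda_n-\Lambda_l,\qquad\beta_n-\beta_l\le\Lambda_n-\Lambda_l.\tag{4.13}$$

By (4.8), $|D_cI(x)|\le K(|x-x^\star|+c)$ on $C$. Hence (i), (ii) and (4.10) give $\mathbb E\Lambda_N=o(\Gamma_N)$.

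For $n\ge1$, the vector $\Pi\xi_n/\beta_n$ is a subgradient of $V$ at $\chi_n$ along the affine hull. Such subgradients tend to $y^\star$ as the point tends to $x^\star$ [13, Corollary 24.5.1]. So there is $\eta>0$ such that

$$|z_n|\ge\varepsilon\beta_n/8\quad\Longrightarrow\quad|\chi_n-x^\star|\ge\eta.\tag{4.14}$$

Let $B=(l,m]$ be one of the $B_j$, put $\ell=\beta_l+\gamma(B)$, and let $n\ge m$. The variable $z_l-(U_n-U_m)$ is independent of $(\zeta_i)_{i\in B}$. By Lemma 4.5 and (4.11), the event

$$|z_l-(U_n-U_l)|\ge\varepsilon\ell/2$$

has probability at least $1/11$.

On this event, if $\Lambda_n-\Lambda_l\le\varepsilon\ell/4$, then (4.13) gives $|z_n|\ge\varepsilon\ell/4$ and $\beta_n\le2\ell$, so (4.14) applies. By Markov's inequality and $\ell\ge\gamma(B)$,

$$\frac1{11}\le\frac{4\,\mathbb E(\Lambda_n-\Lambda_l)}{\varepsilon\gamma(B)}+\mathbb P(|\chi_n-x^\star|\ge\eta).$$

*Summation.* Define $n(t)$ by $\Gamma_{n(t)}\le t<\Gamma_{n(t)+1}$. Put $n=n(t)$ in the last inequality and integrate over $t\in[\Gamma_m,\Gamma_m+\gamma(B))$:

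$$\frac{\gamma(B)}{11}\le\frac4\varepsilon\sum_{i\ge1:\,\Gamma_i\in J(B)}\mathbb E(\Lambda_i-\Lambda_{i-1})+\int_{J(B)}\mathbb P(|\chi_{n(t)}-x^\star|\ge\eta)\,dt .$$

Since the intervals $J(B_j)$ are disjoint,

$$\frac1{11}\sum_{j:\,J(B_j)\subset[0,\Gamma_N)}\gamma(B_j)\le\frac4\varepsilon\,\mathbb E\Lambda_N+\frac1\eta\sum_{n\le N}\gamma_n\,\mathbb E|\chi_{n-1}-x^\star|=o(\Gamma_N).$$

As $\Gamma_{N+1}/\Gamma_N\to1$, this contradicts (4.12). So (iii) holds, and (iii′) follows from Proposition 2.1. This proves the first statement of the theorem.

**Step 5: a strong law for the noise.** Assume now that the convergence is almost sure. Take any test noise and the objective (4.7) with $\kappa=0$. Then $\xi_N=-\Gamma_N(S_N-x^\star)-U_Ne_1$, so

$$|\Pi\xi_N|\ge\nu^1|U_N|-\Gamma_N|S_N-x^\star| .$$

With $h$ and $N'$ as in Step 3, consider the events

$$F_N=\Big\{\max_{N\le n<N'}|U_n-U_N|\le h\Gamma_N\Big\},\qquad H_N=\{|U_N|>K_1h\Gamma_N\}.$$

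By (4.9), there is a constant $K_1$, independent of $h$, for which almost surely only finitely many of the events $F_N\cap H_N$ occur.

The event $F_N$ is independent of $H_1,\dots,H_N$, and $\mathbb P(F_N)\to1$ by (4.6). Splitting according to the first $N\ge M$ at which $H_N$ occurs gives

$$\mathbb P\Big(\bigcup_{N\ge M}(F_N\cap H_N)\Big)\ge\inf_{N\ge M}\mathbb P(F_N)\cdot\mathbb P\Big(\bigcup_{N\ge M}H_N\Big).$$

Let $M\to\infty$. Almost surely, only finitely many $H_N$ occur. Since $h$ is arbitrary, $U_N/\Gamma_N\to0$ almost surely.

**Step 6: condition (iv).** First let $|Z_n|=\Gamma_n/a_n$ with probability $\pi_n=\min(1,(a_n/\Gamma_n)^p)$, and let $Z_n=0$ otherwise. Then $\mathbb E|Z_n|^p\le1$. By Step 5, $a_n\zeta_n/\Gamma_n\to0$ almost surely.

By (4.5), the independent events $\{a_n|\zeta_n|\ge\Gamma_n\}$ have probability at least $\pi_n/2$. The second Borel–Cantelli lemma gives $\sum_n\pi_n<\infty$. This is the first part of (iv).

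Next consider the nonempty blocks $B_k=\{n:2^{k-1}<\Gamma_n\le2^k\}$. For $n\in B_k$, let $Z_n$ be a sum of $m_k$ independent uniform signs, divided by $\sqrt{m_k}$. Set $Z_n=0$ for the remaining indices. Khintchine's inequality bounds $\mathbb E|Z_n|^p$ uniformly. By the central limit theorem, we may choose $m_k$ so that the distribution function of $2^{-k}\sum_{n\in B_k}a_nZ_n$ is uniformly within $2^{-k}$ of that of $\mathcal N(0,v_k)$.

By Step 5, the independent variables $2^{-k}\sum_{n\in B_k}a_n\zeta_n$ tend to $0$ almost surely. The second Borel–Cantelli lemma and (4.5) give

$$\sum_k\mathbb P\big(|\mathcal N(0,v_k)|\ge t\big)<\infty\qquad\text{for every }t>0.$$

Since $\mathbb P(|\mathcal N(0,1)|\ge s)\ge K^{-1}e^{-s^2}$ for all $s\ge0$, the second part of (iv) follows. □

## 5. Application to risk indicators and examples

### 5.1. The risk indicator

Theorem 4.1 is exact for the whole class of problems of order $p$. The indicator (1.1) behaves better than the worst case. The part of its noise of size $1/c_n$ is parallel to $(1,\dots,1)$, and the mirror map of the simplex ignores this direction.

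Let each $g_k$ be convex, nonnegative on $(-\infty,0]$ and nonpositive on $[0,\infty)$. Then $f_k=g_k\mathbf 1_{(-\infty,0)}=\max(g_k,0)$ is convex and nonincreasing. Write $f_k'$ for its right derivative, and put

$$\Sigma_j=u+\sum_kY_j^k,\qquad L=\sum_{j,k}|f_k'(Y_j^k-\bar c)| .$$

**Proposition 5.1.** *Assume that $\mathbb EL^p<\infty$, and that $\mathbb Ef_k(Y_j^k)<\infty$ and $\mathbb P(\Sigma_j=0)=0$ for all $j,k$. Run the algorithm on $C=\mathcal U_u$ with (1.1), (3.3) and independent copies of $\mathcal Y$. Then the sufficiency statements of Theorem 4.1 hold with $a_n=\gamma_n$ in place of $\gamma_n/c_n$.*

*Proof.* Fix $x\in\mathcal U_u$ and $c\le\bar c$. Put $F_j=\sum_kf_k(Y_j^k+x^k)$. Let $\delta_{jk}^+$ and $\delta_{jk}^-$ be the forward and backward difference quotients of width $c$ of $f_k$ at $Y_j^k+x^k$. Then

$$\mathcal I(x\pm ce_k,\mathcal Y)=\sum_j\mathbf 1_{\{\Sigma_j\pm c>0\}}\big(F_j\pm c\,\delta_{jk}^\pm\big).$$

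So $D_c\mathcal I$ differs by a multiple of $(1,\dots,1)$ from the vector $\widetilde\Psi$ with coordinates

$$\widetilde\Psi^k=\frac12\sum_j\big(\mathbf 1_{\{\Sigma_j>-c\}}\delta_{jk}^++\mathbf 1_{\{\Sigma_j>c\}}\delta_{jk}^-\big).$$

Adding such a multiple to $\xi$ does not change $\nabla W_\beta(\xi)$. We may therefore replace $\Psi_n$ by $\widetilde\Psi_n$ without changing the iterates. Since $|\widetilde\Psi^k|\le L$, condition (4.2) holds with $a_n=\gamma_n$.

On the simplex, $I(x)=\sum_k\phi_k(x^k)$, where

$$\phi_k(s)=\sum_j\mathbb E\big[\mathbf 1_{\{\Sigma_j>0\}}f_k(Y_j^k+s)\big].$$

Each $\phi_k$ is convex and $\mathbb EL$-Lipschitz on $[-\bar c,\infty)$. Moreover,

$$|\mathbb E\widetilde\Psi^k-D_c\phi_k(x^k)|\le\omega_0(c):=\mathbb E\big[L\,\mathbf 1_{\{\min_j|\Sigma_j|\le c\}}\big],$$

and $\omega_0(0+)=0$ by dominated convergence.

On $[0,u]$, the function $D_c\phi_k$ is the derivative of the convex function $s\mapsto\frac1{2c}\int_{s-c}^{s+c}\phi_k$, which is within $c\,\mathbb EL$ of $\phi_k$. Hence (4.3) holds with $\omega(c)=K(c+\omega_0(c))$. Proposition 2.1 and Lemma 4.3 apply. □

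For the penalty $g_k(x)=-x$, the variable $L$ is bounded. Suppose that the gains are integrable and that $\mathbb P(\Sigma_j=0)=0$, and take $\beta_n=1$. By Remark 1, $S_N$ then converges almost surely to the set of optimal allocations as soon as

$$\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad c_n\to0 .$$

No density, no finite variance and no relation between $\gamma_n$ and $c_n$ is needed.

### 5.2. Power sequences

We return to general problems of order $p$ and to $a_n=\gamma_n/c_n$.

**Corollary 5.2.** *Let $\gamma_n=n^{-a}$, $\beta_n=(n+1)^b$ and $c_n=n^{-c}$, with $0\le a<1$ and $b,c\ge0$. Convergence for every problem of order $p$, whether in $L^1$ or almost surely, holds if and only if*

$$a+b<1\qquad\text{and}\qquad0<c<\Big(1-\frac1q\Big)(a+b).$$

*Proof.* Conditions (i) and (ii) mean $a+b<1$ and $c>0$. Assume both.

If $c<(1-1/q)(a+b)$, then

$$\frac{a_n^q}{\gamma_n\beta_{n-1}^{q-1}}=n^{qc-(q-1)(a+b)}\to0 ,$$

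which gives (4.1). Also $(a_n/\Gamma_n)^q=O(n^{q(c-1)})$ is summable, since $c<1-1/q$. Remark 1 applies.

Otherwise, consider the block of $\lceil n^{a+b}\rceil$ consecutive indices starting at $n$. It gives $\theta_n\ge K^{-1}n^{c-(1-1/q)(a+b)}\ge K^{-1}$, so (iii) fails. □

For $b=0$ and finite variance, the exact range is $0<c<a/2$. The range given in [3, Remark 3] is $0<c<a-\frac12$.

### 5.3. Irregular sequences

**Unbounded noise amplitudes.** Let $p=2$, $\beta_n=1$ and $\gamma_n=n^{-1/2}$. Take $c_n=n^{-7/8}$ when $n$ is a power of $2$, and $c_n=n^{-1/8}$ otherwise. Then $a_n=n^{3/8}$ along the powers of $2$, and both conditions in (1.2) fail.

Choose $b_n=1+a_n$ at the powers of $2$, and $b_n=1$ elsewhere. Then $\mathcal K_N(b)=O(N^{3/8})=o(\Gamma_N)$, and $\sum_n(a_n/\Gamma_n)^2<\infty$. So $S_N$ converges almost surely for every problem of order $2$.

This cannot be deduced from convergence of the iterates. Take the objective (4.7) and apply Lemma 4.5 to the blocks $\{2^j\}$. By (4.14), $\chi_n$ does not tend to $x^\star$ even in probability.

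**Every moment order matters.** Fix $p_0\ge2$. Let $\gamma_n=1$ and $\beta_n=(n+1)/\log\log(n+16)$. Take $c_n=2^{-j}j^{1/p_0}$ when $n=2^j$ with $j\ge1$, and $c_n=n^{-1/8}$ otherwise.

Conditions (i), (ii) and the first condition in (1.2) hold. So $S_N$ converges in $L^1$ for every problem of order $p\ge2$.

Here $v_k=O(k^{-2/p_0})$, so the second part of (iv) holds. The series $\sum_n(a_n/\Gamma_n)^p$ converges exactly when $\sum_jj^{-p/p_0}$ does. Thus, for $p\ge2$, these sequences give almost sure convergence for every problem of order $p$ if and only if $p>p_0$.
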